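# Sound Graph Neural Networks for Subgraph Homomorphism Go Beyond Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

An order embedding rejects a pattern $Q$ for a graph $G$ when the vector of $Q$ is not dominated by that of $G$. It is *sound* if it never rejects a homomorphic pair. We study what sound embeddings can reject when they are computed by graph neural networks (GNNs). For message passing with a fixed number of marked vertices, the answer is exactly a hierarchy of linear programs. For GNNs as strong as the two-dimensional Weisfeiler–Leman test (2-WL), not even the sum-of-squares (SoS) hierarchy is an upper bound. A sound one-bit embedding rejects $N$-vertex patterns for the triangle, although SoS needs degree $\Omega(N^{1/4})$ to refute them. The reason is that WL preserves the rationality of semidefinite solutions, and these patterns have only irrational ones. We also obtain a promise homomorphism problem that is solved by a polynomial-time 2-WL-invariant algorithm, but not by SoS of degree $o(N^{1/4})$.

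## 1 Introduction

Neural methods for pattern matching embed the pattern and the data graph, and compare the two vectors coordinate by coordinate [2]. Guo et al. [1] brought this approach to homomorphisms. Their framework HFrame combines dual simulation with an identity-aware GNN, and they show that the GNN can reject pairs that dual simulation accepts. They also note an asymmetry: dual simulation never loses a match, while a GNN may.

A fair comparison with algorithms should impose the same guarantee on both sides. For an order embedding, losing no match means being monotone under homomorphisms. This is a severe restriction. Message passing identifies almost every graph, yet no monotone message-passing network can certify that a triangle has no homomorphism to an edge (Example 1).

Known results suggest that monotonicity reduces GNNs to convex relaxations. Homomorphisms and 1-WL equivalence together generate exactly the basic linear program [8]. For isomorphism, the WL and SoS hierarchies agree up to a constant factor in the level [10, 11]. For a fixed target, bounded-dimensional WL decides homomorphism only when local consistency already does [13, 14].

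We therefore ask three questions. (1) What can a sound identity-aware GNN reject? (2) Is every sound GNN of bounded order simulated by SoS of bounded degree? (3) If not, can the additional power be used in polynomial time?

**Contribution.** We answer all three.

(1) Sound GNNs with $q$ marked vertices reject exactly the pairs refuted by $q$ rounds of case distinction followed by the basic linear program (Theorem 1). SoS of degree $2q+4$ simulates them.

(2) Our main result is that the second answer is no, already for 2-WL and the target $K_3$. A sound 2-WL-invariant bit rejects $N$-vertex patterns that require SoS degree $\Omega(N^{1/4})$ (Theorems 2 and 3). Thus the hierarchy of sound GNNs is strictly stronger than the SoS hierarchy.

(3) A polynomial-time 2-WL-invariant algorithm separates the 3-colorable graphs from a homomorphism-closed class on which SoS needs degree $\Omega(N^{1/4})$ (Theorem 4).

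**Related work.** The closest work falls into three groups.

*Preservation under homomorphisms.* Wałęga and Cuenca Grau [6] characterize fixed-depth local message-passing classifiers that are preserved under homomorphisms. Rossman [7] uses the parity construction of Cai, Fürer and Immerman [15] to prove a preservation theorem for first-order logic. We allow unbounded depth and counting. Our proof of Theorem 1 also uses the parity idea.

*WL and relaxations.* The case $q=0$ of Theorem 1 is due to Butti and Dalmau [8]. Its extension to Sherali–Adams [9] passes to enlarged structures, and does not describe which tests on graphs are sound and invariant. Dawar and Wang [12] transfer lower bounds from counting logic to SoS. Our results show that there is no general transfer in the other direction, even for homomorphism-closed properties. The averaging argument of Theorem 2 is known for the Lovász theta function [16]; we use the fact that it preserves rationality.

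*SoS lower bounds.* We start from Grigoriev's knapsack functional [17]. Continuing symmetric distributions to impossible parameters is developed further by Potechin [18]. Rational semidefinite programs with only irrational solutions are known [19]. We need this phenomenon to occur in graph coloring and to survive polynomially many levels of SoS. The structure of vector colorings of graph products, which we reprove in a special case, is studied in [20].

## 2 Preliminaries

**Graphs.** Graphs are finite and directed, with labels on vertices and edges. Simple undirected graphs are a special case. A homomorphism $Q\to G$ preserves vertex labels and labeled edges. A *partial homomorphism* is a homomorphism from an induced subgraph. Graphs may carry a tuple of pivots, which homomorphisms must then preserve.

**Sound embeddings.** An embedding $h$ maps graphs to real vectors. It *rejects* $(Q,G)$ if $h(Q)\not\le h(G)$, and it is *sound* if $Q\to G$ implies $h(Q)\le h(G)$. It is *invariant* under an equivalence $\equiv$ if equivalent graphs get equal vectors.

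Some sound invariant embedding rejects $(Q,G)$ if and only if no chain of homomorphisms and equivalences leads from $Q$ to $G$. Indeed, $h$ cannot decrease along a chain. Conversely, the bit "no chain leads from this graph to $G$" is sound and invariant.

**Example 1.** Message passing cannot distinguish two disjoint triangles from a hexagon. The chain $K_3\to 2K_3\equiv C_6\to K_2$ shows that no sound message-passing GNN rejects $(K_3,K_2)$.

**Graph neural networks.** As usual, we represent an architecture by the equivalence that bounds it, with no limit on depth, width or precision.

*Identity-aware GNNs.* Let $\mathrm{atp}(\bar x)$ record the labels, equalities and edges within a tuple $\bar x$. For a graph $X$ with marked tuple $\bar x$, put
$$c_0(y)=\mathrm{atp}(\bar xy),\qquad c_{j+1}(y)=\big(c_j(y),\{\!\{(\mathrm{atp}(yz),c_j(z)):z\in V(X)\}\!\}\big).$$
Let $\tau_0(X,\bar x)$ be the sequence of histograms of $c_0,c_1,\dots$, and let
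$$\tau_{q+1}(X,\bar x)=\big(\tau_q(X,\bar x),\{\!\{\tau_q(X,\bar xx):x\in V(X)\}\!\}\big).$$
The vertex embeddings of IDGNN [3], on which HFrame is built, are functions of $\tau_0$ with one pivot. Pooling them gives a function of $\tau_1$. Larger $q$ corresponds to marking tuples, as in [5].

*Second-order GNNs.* The 2-WL test colors each pair $(u,v)$ by $\mathrm{atp}(uv)$. It then repeatedly refines this color by the multiset, over all $w$, of the pairs of colors of $(u,w)$ and $(w,v)$. Two graphs are equivalent if all color histograms agree. This is the distinguishing power of the networks of Maron et al. [4].

**Sum-of-squares.** A *pseudo-solution of degree $D$* for polynomial equations $\{g=0\}$ is a real linear functional $\tilde E$ on polynomials of degree at most $D$ such that
$$\tilde E[1]=1,\qquad \tilde E[p^2]\ge0,\qquad \tilde E[gp]=0,$$
whenever the degrees allow. Its existence rules out an SoS refutation of degree $D$.

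The system $\mathrm{Hom}(Q,G)$ has variables $X_{a,v}$ for $a\in V(Q)$ and $v\in V(G)$. Its equations are $X_{a,v}^2=X_{a,v}$ and $\sum_vX_{a,v}=1$, together with $X_{a,v}X_{b,w}=0$ whenever $\{a\mapsto v,b\mapsto w\}$ is not a partial homomorphism.

*Remark.* On simple graphs, sound GNNs subsume SoS. Pseudo-solutions compose by tensor product, and $O(D)$-WL-equivalent graphs admit a pseudo-solution of degree $D$ [10, 11]. Hence the bit "$\mathrm{Hom}(\cdot,G)$ has no pseudo-solution of degree $D$" is sound and $O(D)$-WL-invariant. Our question is the converse.

## 3 Framework for sound matching

We define one test for each class of GNNs, and then the hard patterns.

**Linear programs with case distinction.** Let $\bar u$ and $\bar v$ be tuples of equal length, possibly empty. We say that $\mathrm{LP}_0(Q,\bar u;G,\bar v)$ holds if there are:

- for each vertex $a$ of $Q$, a distribution $\mu_a$ on partial homomorphisms with domain $\{a\}$, with $\mu_{u_i}$ concentrated on $v_i$;
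- for each pair of distinct adjacent vertices $a,b$, a distribution $\mu_{ab}$ on partial homomorphisms with domain $\{a,b\}$, with marginals $\mu_a$ and $\mu_b$.

We say that $\mathrm{LP}_{q+1}(Q,\bar u;G,\bar v)$ holds if for every $a\in V(Q)$ there is $v\in V(G)$ with $\mathrm{LP}_q(Q,\bar ua;G,\bar vv)$.

For fixed $q$, this is decidable in polynomial time. The supports of the $\mu_a$ form a dual simulation, so $\mathrm{LP}_0$ already subsumes the filter of HFrame.

**Rational vector colorings.** A *vector coloring* of $H$ assigns a unit vector $u_a$ to every vertex, with $\langle u_a,u_b\rangle=-1/2$ on every edge. It is *rational* if all inner products $\langle u_a,u_b\rangle$ are rational. Define
$$\rho(H)=\begin{cases}0&\text{if $H$ has a rational vector coloring,}\\1&\text{otherwise.}\end{cases}$$

**Hard patterns.** For $t\ge1$, put $n=3t$, $m=2t^2$ and $V=[n]^2$. The pattern $Q_t$ encodes the false statement that $[m]$ is in bijection with $R\times R$ for some $R\subseteq[n]$.

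*Constraints.* We use $0/1$ variables $x_i$, $y_{ij}$ and $z_{l,v}$, for $i,j\in[n]$, $l\in[m]$ and $v\in V$. Each triple $(i,j,k)\in[n]^3$ gives one constraint,
$$y_{ij}=x_ix_j,\quad y_{ik}=x_ix_k,\quad y_{jk}=x_jx_k.\tag{1}$$
We also require
$$\sum_{v\in V}z_{l,v}=1\quad(l\in[m]),\qquad \sum_{l\in[m]}z_{l,v}=y_v\quad(v\in V).\tag{2}$$
Each equation $b_1+\dots+b_k=b$ in (2) is split into the constraints $s_1=b_1$, $s_j=s_{j-1}+b_j$ and $s_k=b$, with fresh $0/1$ variables $s_j$. There are $O(t^4)$ constraints in total. Each constraint $C$ has a nonempty set $\Omega_C$ of at most eight satisfying assignments.

*The graph.* The vertices of $Q_t$ are the pairs $(C,f)$ with $f:\Omega_C\to\mathbb Z_3$. Vertices $(C,f)$ and $(C',f')$ are adjacent if $f(\omega)\ne f'(\omega')$ for all $\omega\in\Omega_C$ and $\omega'\in\Omega_{C'}$ that agree on their common variables. This is a simple graph with $O(t^4)$ vertices.

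## 4 Theoretical analysis

We first study expressive power and then running time. The longer proofs are outlined here and given in full in the Appendix.

**(1) Expressive power.** We compare each class of GNNs with convex relaxations.

*(a) Identity-aware GNNs vs. linear programs.* Here the correspondence is exact.

**Theorem 1.** *For every $q\ge0$, the following are equivalent.*

1. *$\mathrm{LP}_q(Q,\bar u;G,\bar v)$ holds.*
2. *There are finite graphs with $(Q,\bar u)\to(X^+,\bar x)$, $\ \tau_q(X^+,\bar x)=\tau_q(X^-,\bar y)$ and $(X^-,\bar y)\to(G,\bar v)$.*
3. *No sound embedding that is a function of $\tau_q$ rejects $((Q,\bar u),(G,\bar v))$.*

*Proof outline.* The relation $\mathrm{LP}_q$ is transitive, and it contains both homomorphism and equality of $\tau_q$. This gives (3)⇒(1), and (2)⇒(3) is immediate. For (1)⇒(2), induction gives, for each pattern vertex $a$, two graphs that look alike when the first mark lies over $a$. A parity product merges these into one pair. See Appendix A.1. ∎

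Without pivots, a pseudo-solution of degree $2q+4$ gives consistent distributions on all sets of $q+2$ vertices. Conditioning on $q$ vertices, one at a time, yields $\mathrm{LP}_q$. So SoS simulates all sound identity-aware GNNs.

*(b) Second-order GNNs vs. sum-of-squares.* For 2-WL, no such simulation exists.

**Theorem 2.** *The embedding $\rho$ is sound and 2-WL-invariant, and $\rho(K_3)=0$.*

*Proof.* A rational vector coloring pulls back along any homomorphism. Three vectors at mutual angle $120^\circ$ color $K_3$.

Let $H$ and $H'$ be 2-WL-equivalent. Let $A_c$ and $A'_c$ be the $0/1$ matrices of their stable color classes. The $A_c$ span an algebra $\mathcal A$ that contains $I$ and is closed under transposition. The map $A_c\mapsto A'_c$ extends to an algebra isomorphism that commutes with transposition, because the colors determine the structure constants.

Let $M$ be the Gram matrix of a rational vector coloring of $H$. Replace each entry by the average over its color class, and call the result $\bar M$. This is the orthogonal projection of $M$ onto $\mathcal A$. It is rational and symmetric, with $1$ on the diagonal and $-1/2$ on edges.

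The negative part $B\succeq0$ of $\bar M$ is a polynomial in $\bar M$, so it lies in $\mathcal A$. Hence
$$0\le\operatorname{tr}(MB)=\operatorname{tr}(\bar MB)=-\operatorname{tr}(B^2),$$
and $B=0$. Thus $\bar M$ is the square of a symmetric element of $\mathcal A$. Its image under the isomorphism is therefore positive semidefinite, and has the same value on each color. It is the Gram matrix of a rational vector coloring of $H'$. ∎

**Theorem 3.** *For every $t$, we have $\rho(Q_t)=1$, so $\rho$ rejects $(Q_t,K_3)$. However, $\mathrm{Hom}(Q_t,K_3)$ has a pseudo-solution of degree $\Omega(t)=\Omega(|V(Q_t)|^{1/4})$.*

*Proof outline.* In any vector coloring, the "expected size of $R$" is a rational combination of inner products. Two sums of squared norms force it to equal $\sqrt2\,t$. For the second claim, Grigoriev's functional behaves like a random set $R$ of size $\sqrt2\,t$. We extend it by a random bijection from $[m]$ to $R\times R$, and prove positivity with an equivariant matrix square root. See Appendix A.2. ∎

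In particular, 2-WL distinguishes *every* graph that receives a homomorphism from $Q_t$ from *every* 3-colorable graph.

**(2) Running time.** We do not know whether $\rho$ is computable in polynomial time. Its advantage over SoS can nevertheless be obtained efficiently.

**Theorem 4.** *There are simple graphs $P_t$ with $O(t^4)$ vertices such that:*

1. *$\mathrm{Hom}(P_t,K_3)$ has a pseudo-solution of degree $\Omega(t)$;*
2. *a polynomial-time algorithm on simple graphs, whose answer is 2-WL-invariant, accepts every 3-colorable graph and rejects every $H$ such that $P_t\to H$ for some $t$.*

*Proof outline.* An averaged 3-coloring lies in an explicit lattice. If $P_t\to H$, all approximate vector colorings lie in a very thin slab around an irrational hyperplane. Lattice reduction separates the two cases. See Appendix A.3. ∎

The algorithm reads only the canonically ordered 2-WL data. It is therefore definable in fixed-point logic with counting (see [24]).

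## 5 Conclusion

Soundness reduces identity-aware GNNs to linear programming, but it does not reduce second-order GNNs to any level of SoS. Although WL and SoS are equivalent hierarchies for isomorphism, they differ for homomorphism.

The results concern expressive power and make no claim about training. The separation relies on exact feasibility, and gives no gap for approximate matching. Such a gap, and an exact description of sound $k$-WL embeddings for $k\ge2$, remain open.

## A Appendix

### A.1 Proof of Theorem 1

The implication (2)⇒(3) follows from the definitions.

**(3)⇒(1).** Every homomorphism gives $\mathrm{LP}_q$.

The relation $\mathrm{LP}_0$ is transitive. Given solutions $\mu$ and $\mu'$, draw $v$ from $\mu_a$ and then draw from $\mu'_v$. For adjacent $a,b$, first draw $(v,w)$ from $\mu_{ab}$. If $v\ne w$, they are adjacent, and we draw from $\mu'_{vw}$. If $v=w$, we draw one common image from $\mu'_v$.

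Equality of $\tau_0$ also gives $\mathrm{LP}_0$. Take $\mu_a$ uniform on the vertices with the stable color of $a$. Take $\mu_{ab}$ uniform on the pairs with the stable colors and atomic type of $(a,b)$. Stability makes the marginals uniform, and marked vertices form singleton classes.

By induction on $q$, the relation $\mathrm{LP}_q$ is transitive and is implied by equality of $\tau_q$. Hence the bit "$\mathrm{LP}_q(\,\cdot\,;G,\bar v)$ fails" is a sound function of $\tau_q$. It rejects the pair unless (1) holds.

**(1)⇒(2).** For $U\subseteq V(Q)$, a *graph over $U$* is a graph $X$ with a homomorphism $\pi:X\to Q[U]$. When computing $\tau_q$, we treat $\pi(x)$ as an additional label. We use three operations.

- The *sum* is the disjoint union.
- The *product* has as vertices the tuples with a common value of $\pi$. It has a labeled edge when every coordinate has that edge.
- The *cone* of a graph over $U\setminus\{a\}$ adds one vertex over $a$, with the label and loops of $a$. It is joined to each $x$ as $a$ is joined to $\pi(x)$ in $Q$.

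For each operation, $\tau_q$ of the result is determined by the values of $\tau_q$ on the operands with their induced marks, together with the positions of those marks in the tuple. For $q=0$, induction on $j$ shows that the color $c_j$ of a vertex is determined by the colors of its components and the histograms of the operands. For the step in $q$, a new mark lies in one summand, or is a tuple of marks with equal $\pi$, or lies in the base or at the tip of the cone. In each case, $\tau_{q+1}$ of the operands determines the multiset of outcomes. We call this fact *composition*.

Let $p$ be a partial map satisfying $\mathrm{LP}_q$, so that $p$ is a partial homomorphism. Put $U=V(Q)\setminus\operatorname{dom}p$. A *section* of a graph $X$ over $U$ is a homomorphism $s:Q[U]\to X$ with $\pi s=\mathrm{id}$. A *$p$-solution* is a homomorphism $\beta:X\to G$ such that $p\cup\{\pi(x)\mapsto\beta(x)\}$ is a partial homomorphism for every $x$.

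*Claim. There are graphs $X^\pm$ over $U$ with $\tau_q(X^+)=\tau_q(X^-)$, such that $X^+$ has a section and $X^-$ has a $p$-solution.*

If $U$ is empty, take empty graphs. Otherwise we use induction on $q$.

For $q=0$, we follow [8]. Choose a rational solution of the linear program, with common denominator $k$. Let $X^+$ be $k$ copies of $Q[U]$. For $X^-$, take $k$ copies of each $a\in U$, with its label and loops, and assign values $\beta$ with frequencies $\mu_a$. For adjacent $a,b$, choose a perfect matching between their copies whose pairs of values have frequencies $\mu_{ab}$. Join matched vertices as $a$ and $b$ are joined. Then $\beta$ is a $p$-solution. In both graphs, $c_j(x)$ is the same function of $\pi(x)$, so the values of $\tau_0$ agree.

Now let $p$ satisfy $\mathrm{LP}_{q+1}$. For each $a\in U$, choose $v_a$ such that $p\cup\{a\mapsto v_a\}$ satisfies $\mathrm{LP}_q$. Apply induction to this map, and let $Y_a^\pm$ be the cones of the two resulting graphs. Then $Y_a^+$ has a section, and $Y_a^-$ has a $p$-solution sending the tip to $v_a$. By composition, $Y_a^+$ and $Y_a^-$ have equal $\tau_q$, both unmarked and with their tips marked.

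For $S\subseteq U$, put
$$Z_S=\prod_{a\in S}Y_a^-\times\prod_{a\notin S}Y_a^+,\qquad X^+=\bigsqcup_{|S|\text{ even}}Z_S,\qquad X^-=\bigsqcup_{|S|\text{ odd}}Z_S.$$
The graph $Z_\emptyset$ has a section. Every odd $Z_S$ projects to some $Y_a^-$, so $X^-$ has a $p$-solution.

Fix $a\in U$. The map $S\mapsto S\triangle\{a\}$ matches the summands of $X^+$ with those of $X^-$, and matched summands have equal $\tau_q$. Hence $\tau_q(X^+)=\tau_q(X^-)$.

If $z\in Z_S$ lies over $a$, its $a$-th coordinate is the tip, which is the only vertex of $Y_a^\pm$ over $a$. The same coordinates therefore define a vertex $z'$ of $Z_{S\triangle\{a\}}$. Composition, first for products and then for sums, gives $\tau_q(X^+,z)=\tau_q(X^-,z')$. As $a$ varies, $z\mapsto z'$ is a bijection from $V(X^+)$ to $V(X^-)$. So the values of $\tau_{q+1}$ agree, which proves the claim.

Finally, apply the claim to $p:\bar u\mapsto\bar v$. Take cones for the vertices of $\operatorname{dom}p$ in turn, mark the tips, and forget $\pi$. The section and the $p$-solution extend to the two homomorphisms in (2). ∎

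### A.2 Proof of Theorem 3

**(I) Every vector coloring of $Q_t$ is irrational.** Let $(u_{C,f})$ be a vector coloring.

*One constraint.* For fixed $C$, two functions in $\mathbb Z_3^{\Omega_C}$ are adjacent exactly when they differ everywhere. The random walk on this graph has eigenvalue $(-1/2)^j$ on Fourier level $j$. The map $f\mapsto u_{C,f}$ has Rayleigh quotient $-1/2$, the least eigenvalue, so it lies on level one:
$$u_{C,f}=\sum_{\omega\in\Omega_C}w_{\omega,f(\omega)},\qquad \sum_{c\in\mathbb Z_3}w_{\omega,c}=0.$$
The function $\|u_{C,f}\|^2$ is constant. For $\omega\neq\omega'$, its Fourier component on $\{\omega,\omega'\}$ is $2\langle w_{\omega,f(\omega)},w_{\omega',f(\omega')}\rangle$, which must therefore vanish. In particular, the vectors $w_{\omega,0}$ are pairwise orthogonal.

For a variable $b$ of $C$, put
$$e=\sum_\omega w_{\omega,0},\qquad e_b=\sum_\omega\omega(b)\,w_{\omega,0}.$$
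Every linear equation that holds on $\Omega_C$ holds for these vectors, with $e$ in place of $1$. By orthogonality, every quadratic identity on $\Omega_C$ holds for their inner products.

*Different constraints.* Writing $f_{b,c}(\omega)=c\cdot\omega(b)$, we have
$$e=u_{C,0},\qquad e_b=u_{C,0}-\tfrac13\sum_{c\in\mathbb Z_3}u_{C,f_{b,c}}.\tag{3}$$
Suppose that $f$ on $\Omega_C$ and $f'$ on $\Omega_{C'}$ are the same constant, or the same function of a common variable. Then each of $(C,f)$ and $(C',f')$ forms a triangle with $(C,f+1)$ and $(C,f+2)$. The vectors of a triangle sum to zero, so $u_{C,f}=u_{C',f'}$. By (3), the unit vector $e$ and the vectors $e_b$ do not depend on $C$.

*The size of $R$.* Write $\xi_i=e_{x_i}$, $\eta_{ij}=e_{y_{ij}}$ and $\theta=\sum_i\langle\xi_i,e\rangle$. Summing the constraints that come from (2) gives $\sum_{i,j}\eta_{ij}=me$. The constraints (1) give
$$\|\xi_i\|^2=\langle\xi_i,e\rangle,\qquad \langle\xi_i,\xi_j\rangle=\langle\xi_i,\eta_{ij}\rangle=\langle\eta_{ij},e\rangle,\qquad \langle\eta_{ij},\eta_{ik}\rangle=\langle\xi_i,\eta_{jk}\rangle.$$
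Therefore
$$0\le\Big\|\sum_i\xi_i-\sqrt m\,e\Big\|^2=2\sqrt m\,(\sqrt m-\theta),$$
$$0\le\sum_i\Big\|\sum_j\eta_{ij}-\sqrt m\,\xi_i\Big\|^2=m\theta-2m\sqrt m+m\theta=2m(\theta-\sqrt m).$$
Thus $\theta=\sqrt m=\sqrt2\,t$. By (3), $3\theta$ is an integer combination of inner products of the coloring. The coloring is not rational, and $\rho(Q_t)=1$.

**(II) A pseudo-solution for the bijection.** Write $(r)_k=r(r-1)\cdots(r-k+1)$. We use two published facts.

- *Grigoriev [17].* For real $r$, define $L$ on $\mathbb R[x_1,\dots,x_n]/(x_i^2-x_i)$ by $L(\prod_{i\in S}x_i)=(r)_{|S|}/(n)_{|S|}$. Then $L((\sum_ix_i-r)p)=0$ when $\deg p<n$. If $n=3t$ and $t-1<r<2t+1$, then $L(p^2)\ge0$ when $\deg p\le t$.
- *Gottlieb [21].* If $s\le m\le|V|-s$, the inclusion matrix of $s$-subsets against $m$-subsets of $V$ has rank $\binom{|V|}s$.

We state the next lemma for general $m$ and $V$, since Appendix A.3 needs a second case.

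**Lemma 1.** *Let $n=3t$, $d=\lfloor t/5\rfloor$ and $t-1<r<2t+1$. Let $m$ be an integer with $3d\le m\le|V|-3d$. Let $y_v$, for $v\in V$, be monomials in $x$ of degree at most two, such that $\sum_ix_i-r$ divides $\sum_vy_v-m$. Then the following system has a pseudo-solution of degree $2d$: the equations (2), the Boolean equations for $x$ and $z$, and $z_{l,v}z_{l',v'}=0$ whenever exactly one of $l=l'$ and $v=v'$ holds.*

*Proof.* We compute modulo the Boolean equations. For a partial injection $\sigma$ from $[m]$ to $V$, put
$$z_\sigma=\prod_{l\in\operatorname{dom}\sigma}z_{l,\sigma(l)},\qquad y_\sigma=\prod_{v\in\operatorname{im}\sigma}y_v.$$
Let $\Phi$ be the $\mathbb R[x]$-linear map with $\Phi(z_\sigma)=y_\sigma/(m)_{|\sigma|}$ that sends all other multilinear monomials in $z$ to zero. Put $\tilde E=L\circ\Phi$.

*Equations.* The equations $z_{l,v}z_{l',v'}=0$ hold by definition. Consider $(\sum_vz_{l,v}-1)z_\sigma$. Its image under $\Phi$ is zero if $l\in\operatorname{dom}\sigma$. Otherwise the image is
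$$y_\sigma\Big(\sum_vy_v-m\Big)\Big/(m)_{|\sigma|+1},$$
and $L$ vanishes on its multiples in the required degrees.

Next consider $(\sum_lz_{l,v}-y_v)z_\sigma$. If $v\in\operatorname{im}\sigma$, its image is a multiple of $(1-y_v)y_\sigma=0$. Otherwise the image is
$$y_\sigma y_v\left(\frac{m-|\sigma|}{(m)_{|\sigma|+1}}-\frac1{(m)_{|\sigma|}}\right)=0.$$

*A square root.* From now on, $\sigma,\sigma',\kappa$ range over partial injections of size at most $d$. Put $c(\sigma,\sigma')=1/(m)_{|\sigma\cup\sigma'|}$ if $\sigma\cup\sigma'$ is a partial injection, and $c(\sigma,\sigma')=0$ otherwise. Then
$$\Phi(z_\sigma z_{\sigma'})=c(\sigma,\sigma')\,y_\sigma y_{\sigma'}.$$

For an $m$-subset $Y\subseteq V$, let $C_Y$ be the restriction of $c$ to injections with image in $Y$. It is the Gram matrix of the events "a uniformly random bijection $[m]\to Y$ extends $\sigma$". So it has a unique positive semidefinite square root $D_Y$.

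Any bijection $Y\to Y'$ carries $C_Y$ to $C_{Y'}$, and hence carries $D_Y$ to $D_{Y'}$. If both sets contain the images of $\sigma$ and $\kappa$, we can choose the bijection to fix these images pointwise. Thus $\delta(\sigma,\kappa)=D_Y(\sigma,\kappa)$ does not depend on $Y$.

*Transfer to $L$.* Treat the $y_v$ for a moment as independent Boolean variables, and put
$$F_{\sigma\sigma'}=y_\sigma y_{\sigma'}\Big(c(\sigma,\sigma')-\sum_\kappa\delta(\sigma,\kappa)\,\delta(\sigma',\kappa)\,y_\kappa\Big).$$
This polynomial has degree at most $3d$. It vanishes at the indicator vector of every $m$-set $Y$, because $C_Y=D_Y^2$.

For $|S|<3d$, the identity
$$\Big(\sum_vy_v-m\Big)y_S=\sum_{v\notin S}y_{S\cup\{v\}}-(m-|S|)\,y_S$$
lets us replace the monomial $y_S$ by monomials of the next degree. So $F_{\sigma\sigma'}=(\sum_vy_v-m)F'+F''$, where $\deg F'<3d$ and $F''$ is multilinear and homogeneous of degree $3d$. Since $F''$ vanishes on all $m$-sets, Gottlieb's theorem gives $F''=0$.

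Now substitute the monomials in $x$ for the $y_v$. For $\deg p\le2d$, the product $pF_{\sigma\sigma'}$ equals a multiple of $\sum_ix_i-r$ of degree at most $8d<n$. Hence $L(pF_{\sigma\sigma'})=0$.

*Positivity.* Let $\deg g\le d$. Discarding the monomials whose multiples are all killed by $\Phi$, write $g=\sum_\sigma g_\sigma(x)z_\sigma$. Then
$$\tilde E[g^2]=\sum_{\sigma,\sigma'}c(\sigma,\sigma')\,L(g_\sigma g_{\sigma'}y_\sigma y_{\sigma'})=\sum_\kappa L\Big(\Big(y_\kappa\sum_\sigma\delta(\sigma,\kappa)\,g_\sigma y_\sigma\Big)^2\Big).$$
Each squared polynomial has degree at most $5d\le t$, so every term is nonnegative. ∎

For $Q_t$, take $r=\sqrt2\,t$ and $y_{ij}=x_ix_j$. The lemma applies because $\sum_vy_v-m=(\sum_ix_i)^2-r^2$.

**(III) From the bijection to the graph.** Suppose that we replace new variables by polynomials of bounded degree in old ones, and that each new equation then follows from the old equations in bounded degree. A pseudo-solution of degree $D$ for the old system then gives one of degree $\Omega(D)$ for the new system. We use this twice.

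First, replace $y_{ij}$ by $x_ix_j$ and $s_j$ by $b_1+\dots+b_j$. The equation $s_j^2=s_j$ follows because the $b_i$ are Boolean and their pairwise products vanish. The constraints of Section 3 follow from (2) or hold identically.

Second, for an assignment $\omega$ to the variables of $C$, let $I_{C,\omega}$ be its indicator polynomial, of degree at most six. If $\omega$ violates an equation $g=0$ of $C$, then $I_{C,\omega}=gI_{C,\omega}/g(\omega)$ modulo the Boolean equations. So $I_{C,\omega}=0$ follows. Substitute
$$X_{(C,f),c}=\sum_{\omega\in\Omega_C:\,f(\omega)=c}I_{C,\omega}.$$
For each vertex, these three polynomials are orthogonal idempotents with sum one. For adjacent vertices, $X_{(C,f),c}X_{(C',f'),c}$ is a sum of products $I_{C,\omega}I_{C',\omega'}$ in which $\omega$ and $\omega'$ disagree on a common variable. Each such product vanishes.

Thus $\mathrm{Hom}(Q_t,K_3)$ has a pseudo-solution of degree $\Omega(t)$. ∎

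### A.3 Proof of Theorem 4

**The patterns.** Build $Q'_t$ in the same way as $Q_t$, using only the equations (2), with $t^2+1$ in place of $m$, with $V=[n]\times[t]$, and with $y_{(i,k)}=x_i$. Lemma 1 applies with $r=t+1/t$, and so does step (III).

Let $P_t$ be the disjoint union of $Q_t$ and $Q'_t$. The tensor product of their pseudo-solutions proves part 1. The role of $Q'_t$ is to bound $t$ in terms of the size of the input.

**Approximate colorings.** An *$\varepsilon$-coloring* has $\|u_a\|^2=1+\varepsilon$ at every vertex and $\langle u_a,u_b\rangle=-1/2$ on every edge, where $0<\varepsilon\le1$. In step (I), the Fourier weight off level one is then $O(\varepsilon)$, and the sum of the vectors of a triangle has squared norm $3\varepsilon$.

Define $e$ and $e_b$ by (3). Each constraint contributes a bounded number of vertices, so every identity for one or two constraints holds with error $O(\sqrt\varepsilon)$. The two final inequalities combine $t^{O(1)}$ such identities, with coefficients of size $t^{O(1)}$. After fixing representatives in (3), every $\varepsilon$-coloring of $Q_t$ therefore satisfies
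$$|\theta-\sqrt2\,t|\le t^{O(1)}\sqrt\varepsilon.\tag{4}$$

Let $H$ have $N$ vertices, and put $\varepsilon=2^{-cN^3}$ for a sufficiently large absolute constant $c$.

**Lemma 2.** *If $Q'_t\to H$ and $H$ has an $\varepsilon$-coloring, then $t\le2^{O(N)}$.*

*Proof.* Pull the coloring back to $Q'_t$. Consider the identities $u_{C,f}=u_{C',f'}$, and the linear equations of the constraints, written using (3) and multiplied by three. They are integer relations among the vectors of $H$. Each has bounded $\ell_1$-norm and holds with error $O(\sqrt\varepsilon)$.

Let $\Lambda\subseteq\mathbb Z^{V(H)}$ be the lattice that these relations generate. Let $a$ be the standard basis vector of a vertex carrying $e$. Summing the equations (2) gives
$$3(t^2+1)a\in\Lambda+t\mathbb Z^{V(H)},\qquad\text{so}\qquad 3a\in\Lambda+t\mathbb Z^{V(H)}.$$

All minors formed from $a$ and the generators are $2^{O(N)}$ in absolute value. If $a$ were in the rational span of $\Lambda$, Cramer's rule would give $1\le\|e\|\le2^{O(N)}\sqrt\varepsilon$, which is false. So Cramer's rule gives an integer vector $w\perp\Lambda$ with $0<|w\cdot a|\le2^{O(N)}$. Finally, $t$ divides $3\,w\cdot a$. ∎

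**The algorithm.** Compute the stable 2-WL classes of $H$ in canonical order, and let $A$ be the adjacency matrix. Merge each class of distinct nonadjacent pairs with its transpose. Call the resulting $0/1$ matrices $B_1,\dots,B_s$, where $s\le N^2$. If $s=0$, then $H$ is complete, and we accept exactly when $N\le3$. Otherwise put
$$M(y)=I-\tfrac12A+\sum_iy_iB_i,\qquad K=\{y\in[-2,2]^s:M(y)+\varepsilon I\succeq0\}.$$

Spectral projections of symmetric elements of $\mathcal A$ lie in $\mathcal A$. The semidefinite condition is therefore equivalent to
$$\big(\operatorname{tr}(A_i^{\mathsf T}(M(y)+\varepsilon I)A_j)\big)_{i,j}\succeq0,$$
where $i,j$ range over the stable colors. The 2-WL data determine this matrix. It gives a polynomial-time separation oracle for $K$ that is identical on equivalent graphs. The remaining steps use only this oracle, $s$ and $N$.

1. Run the ellipsoid rounding algorithm [22, Section 4.6]. In polynomial time, it either certifies $\operatorname{vol}K\le(\varepsilon/N)^s$, or finds a point $y^0$ and a centered ellipsoid $E$ with
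$$y^0+E\subseteq K\subseteq y^0+(s+1)^2E.$$
In the first case, reject.
2. Put $\Delta=2\,(N^2)!$. Babai's algorithm [23] finds $y^1\in\Delta^{-1}\mathbb Z^s$ whose distance from $y^0$, in the norm with unit ball $E$, is at most $2^s$ times the minimum. Accept if this distance is at most $\gamma=2^s(s+1)^2$, and reject otherwise.

**Correctness.** Suppose that $H$ is 3-colorable. Averaging the Gram matrix of a 3-coloring, as in Theorem 2, gives $y^*\in\Delta^{-1}\mathbb Z^s$ with $M(y^*)\succeq0$. Every point within $\varepsilon/N$ of $y^*$ in each coordinate lies in $K$. So step 1 does not reject, and step 2 accepts.

Suppose now that $P_t\to H$ and that the algorithm accepts. For $y\in K$, the matrix $M(y)+\varepsilon I$ is the Gram matrix of an $\varepsilon$-coloring. Since $K$ is nonempty, Lemma 2 gives $t\le2^{O(N)}$.

Let $\theta(y)$ be the expression $\theta$, evaluated on the pullback of $M(y)$ to $Q_t$. It is affine in $y$. Adding $\varepsilon I$ to $M(y)$ changes it by $O(t\varepsilon)$. By (4), it is within $\zeta=2^{O(N)}\sqrt\varepsilon$ of $\sqrt2\,t$ throughout $K$, and hence throughout $y^0+E$. Since $y^1\in y^0+\gamma E$,
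$$|\theta(y^1)-\sqrt2\,t|\le(1+\gamma)\zeta\le2^{O(N^2)}\sqrt\varepsilon.$$

On the other hand, $\theta(y^1)\in(3\Delta)^{-1}\mathbb Z$, and $2t^2$ is not a square. Therefore
$$|\theta(y^1)-\sqrt2\,t|\ge\frac1{(3\Delta)^2(2\sqrt2\,t+1)}\ge2^{-O(N^2\log N)}.$$
For large $c$, these two bounds contradict each other. Hence the algorithm rejects $H$. ∎
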